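# Variance or tail: what determines the risk of Lipschitz-constrained deep ReLU networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the noise distribution enters the $L_2$ risk of regression over bounded, Lipschitz-constrained deep ReLU networks, at the level of the leading constant. The noise is independent of the $d$-dimensional covariate, the network has complexity $n^{\alpha+o(1)}$ with $0<\alpha<1$, and the approximation error does not dominate. Two universality classes emerge, separated by the moment index $p_c=(d+2)(1-\alpha)$.

Suppose that the design density is bounded below and that a regular convex loss has a centered score $\psi$ with more than $\max(2,p_c)$ moments. Then every empirical risk minimizer has the risk of least squares in Gaussian white noise at Huber's variance $\mathbb E\psi^2/(\mathbb E\psi')^2$, up to an error polynomially smaller than $n^{\alpha-1}$. The classical relative efficiencies therefore carry over to these nonconvex estimators.

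For least squares with uniform design, a target in the interior of the class, and power tails of index $2<p<p_c$ with a polynomial remainder, the risk is polynomially larger. To first order it depends only on $p$ and the two tail constants, and not on the variance.

Both equivalences allow a factor $1+o(1)$ in the noise level. This factor can be dropped outside a set of noise levels of vanishing measure.

**Keywords**: Universality, Heavy Tails, Relative Efficiency, Phase Transition, Lipschitz ReLU networks.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from the model $Y=f_0(X)+\varepsilon$ with $X\in[0,1]^d$. When $f_0$ is parametric, the role of the noise is understood exactly. An M-estimator with score function $\psi$ behaves like least squares under Gaussian noise of variance
$$\sigma^2=\frac{\mathbb E\,\psi(\varepsilon)^2}{\{\mathbb E\,\psi'(\varepsilon)\}^2}\tag{1.1}$$
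(Huber, 1964, 1973). This formula is the basis on which losses are compared and tuned.

The theory of deep ReLU networks is much coarser. The class is nonconvex and no stochastic expansion of the estimator is available. Even under Gaussian noise, the standard results identify only a worst-case rate, up to logarithmic factors (Schmidt-Hieber, 2020; Kohler and Langer, 2021).

There is also reason to doubt (1.1) for networks. Fan, Gu and Zhou (2024), hereafter FGZ, showed that a network can chase the largest errors with narrow spikes. Approximate least squares and Huber fits can then lose a power of $n$ under any finite moment assumption. FGZ proposed to bound the Lipschitz constant of the network. They expected this to restore the optimal rate given $p\ge d+2$ moments, and asked what happens for smaller $p$ and how much stability the constraint provides. We address a sharper form of their question:

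> *Which features of the noise determine the risk of the regularized network estimator, including its leading constant, and when is (1.1) valid?*

### 1.1 Related Works

**Rates under heavy-tailed errors.** Han and Wellner (2019), Kuchibhotla and Patra (2022) and Ding, Li and Xue (2025) bound the rate of least squares in terms of moments, entropy and interpolation inequalities. Li and Neykov (2026) attain minimax rates under a bounded conditional variance with a specially designed procedure. Networks with controlled Lipschitz constants are constructed by Hong and Kratsios (2024) and Shi et al. (2026). These results concern orders of magnitude.

**Efficiency beyond parametric models.** Cox (1983) showed that an M-type smoothing spline is close to a least squares spline fitted to pseudo-data with errors $\psi(\varepsilon)/\mathbb E\psi'(\varepsilon)$. Our effective noise is the same object. Cai and Zhou (2009) reduce robust regression to Gaussian regression by taking medians over bins. For convex classes and Gaussian noise, Chatterjee (2014) proved that the least squares error concentrates. Formula (1.1) fails in linear models whose dimension is proportional to $n$ (El Karoui et al., 2013).

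**Universality.** Montanari and Saeed (2022) and Han and Shen (2023) prove universality of empirical risk minimization with respect to the features. Takanami et al. (2026) describe Gaussian and stable classes for heavy-tailed features. Our comparison step uses the smoothed-maximum method of Chatterjee (2005a) and Carmona and Hu (2006). The transition we find resembles the one at four moments for the top eigenvalue of a Wigner matrix (Auffinger et al., 2009; Lee and Yin, 2014).

### 1.2 Our contributions

Throughout, the noise is independent of $X$, and the networks and $f_0$ are bounded and Lipschitz. Let $V=n^{\alpha-1+o(1)}$ be the usual variance bound for the class. The squared approximation error is assumed to be at most $V$. Put
$$p_c=(d+2)(1-\alpha).$$

**The Gaussian class.** Let $R(s)$ be the risk of least squares over the same class in white noise of level $s$. Suppose the score is regular, centered, and has more than $\max(2,p_c)$ moments. Theorem 3.1 shows that with high probability every empirical risk minimizer satisfies
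$$R\big((1-\eta)\sigma/\sqrt n\big)-\eta V\le\|\hat f-f_0\|^2\le R\big((1+\eta)\sigma/\sqrt n\big)+\eta V,\qquad \eta=n^{-c}.$$
The loss and the noise enter only through (1.1). For uniform design, interior targets and $\alpha<d/(d+2)$, we show that $\eta V$ is negligible next to $R$. An adaptive Huber loss reaches the Gaussian risk under skewed noise with only $p>\max(2,1+p_c/2)$ moments.

**Sharpness of the threshold.** For uniform design, interior targets and a fixed noise law with tail index $2<p<p_c$, every least squares fit is polynomially worse than this prediction (Theorem 4.1).

**The tail class.** In the same regime, two laws with the same power-tail expansion give the same risk to first order, whatever their variances (Theorem 4.2). As above, the comparison allows a factor $1\pm\eta$ in the noise level.

### 1.3 Organization

Section 2 defines the estimators. Section 3 treats the Gaussian class. Section 4 treats the tail class and applies the results to hierarchical composition models. All proofs are in the appendices.

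### 1.4 Notations

We write $\|\cdot\|$ for the $L_2(P_X)$ norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. The numbers $\kappa\in(0,1)$ and $K\ge2$ are fixed. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. All statements are for $n$ large in terms of those quantities.

## 2 Setup and Methodology

Assume that $\varepsilon$ is independent of $X$, and that $X$ has a density bounded below by $1/K$ on $[0,1]^d$, with $d$ fixed. For $\Lambda\ge1$ let
$$\mathrm{Lip}(\Lambda)=\{f:[0,1]^d\to[-1,1]:\ |f(x)-f(z)|\le\Lambda\|x-z\|_\infty\}.$$
Let $\mathcal F_n\subseteq\mathrm{Lip}(\Lambda)$ be the uniform closure of a class of pseudo-dimension at most $D$. This class is compact. Set
$$S=D\log n,\qquad V=S/n.$$

The main example is $\mathcal F(L,N,\Lambda)$. It is the closure of the ReLU networks of depth $L$ and width $N$, with output truncated at $\pm1$, that lie in $\mathrm{Lip}(\Lambda)$. Up to the choice of norm on $\mathbb R^d$, this is the class proposed by FGZ. One may take $D=C(NL)^2\log(NL)$ (Bartlett et al., 2019), so that $V$ is their $V_n$ up to a constant.

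Let $\rho$ be a convex loss with right derivative $\psi$. The loss and the noise law may depend on $n$. Put $\hat{\mathcal L}(f)=n^{-1}\sum_i\rho(Y_i-f(X_i))$. A *minimizer* is any $\hat f\in\mathcal F_n$ with
$$\hat{\mathcal L}(\hat f)\le\min_{f\in\mathcal F_n}\hat{\mathcal L}(f)+n^{-\kappa}V.$$
The *risk* is $\mathbb E\|\hat f-f_0\|^2$, for an arbitrary measurable choice of minimizer.

**Definition 2.1 (Gaussian risk curve).** Let $W$ be the isonormal Gaussian process on $L_2(P_X)$. For $s>0$, define
$$\tilde f_s=\operatorname*{argmax}_{f\in\mathcal F_n}\{2sW(f-f_0)-\|f-f_0\|^2\},\qquad R(s)=\mathbb E\|\tilde f_s-f_0\|^2 .$$

The process $W$ has a continuous version on $\mathcal F_n$, and the maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Divide the objective by $s$ and add the optimality inequalities at two noise levels. This shows that $R$ is nondecreasing. The curve $R$ depends only on $\mathcal F_n$, $f_0$ and $P_X$.

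## 3 Statistical Analysis

**Condition 1 (Size and approximation).** We have $f_0\in\mathrm{Lip}(\Lambda)$, $S\ge n^\kappa$, $\Lambda^dV\le n^{-\kappa}$ and $\min_{f\in\mathcal F_n}\|f-f_0\|^2\le V$.

Here $\Lambda$ may grow polynomially with $n$.

**Condition 2 (Loss and noise).**

(i) For some $a\in[1/K,K]$ and all $|u|\le2$,
$$\sup_x|\psi(x+u)-\psi(x)|\le K,\qquad\big|\mathbb E\{\psi(\varepsilon+u)-\psi(\varepsilon)\}-au\big|\le K|u|(|u|+n^{-\kappa}).$$

(ii) We have $|\mathbb E\psi(\varepsilon)|\le n^{-\kappa}\sqrt V$. The *effective noise* $\xi=\{\psi(\varepsilon)-\mathbb E\psi(\varepsilon)\}/a$ has standard deviation $\sigma\in[1/K,K]$.

(iii) The *tail level* $t\ge1$ satisfies $\mathbb E[\xi^2 1\{|\xi|>t\}]\le K\min(t^2V,n^{-\kappa})$.

One should think of $t$ as the size of the $S$-th largest effective error in the sample.

### 3.1 A generic invariance principle

**Theorem 3.1 (Gaussian class).** *Assume Conditions 1 and 2, and*
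$$\Lambda^dt^{d+2}\le n^{1-\kappa}.\tag{3.1}$$
*Let $\eta=n^{-\kappa/(20d+40)}$. With probability at least $1-\eta$, every minimizer satisfies*
$$R\Big(\frac{(1-\eta)\sigma}{\sqrt n}\Big)-\eta V\ \le\ \|\hat f-f_0\|^2\ \le\ R\Big(\frac{(1+\eta)\sigma}{\sqrt n}\Big)+\eta V.\tag{3.2}$$
*The risk obeys the same bounds. Moreover, $R(s)\le CV$ for $s\le2K/\sqrt n$.*

The factors $1\pm\eta$ allow for abrupt increases of $R$, which we cannot exclude for a nonconvex class. They matter only at few noise levels.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

*(i) There is a set $E_n$ of Lebesgue measure at most $C\sqrt\eta$, depending on neither the loss nor the noise law, such that for $\sigma\notin E_n$,*
$$\big|\mathbb E\|\hat f-f_0\|^2-R(\sigma/\sqrt n)\big|\le2\sqrt\eta\,V.$$

*(ii) Let a second estimator use the same $\mathcal F_n$, $f_0$ and $P_X$, with $n'\asymp n$ observations. Let its loss and noise satisfy the same assumptions, with effective standard deviation $\sigma'$. If $\sigma^2/n\le(1-c')\sigma'^2/n'$ for a fixed $c'>0$, then the first risk exceeds the second by at most $C\eta V$.*

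Part (ii) has no exceptional set. It says that losses trade against sample size at their classical relative efficiency.

### 3.2 Convergence analysis for the standard losses

Fix $\Lambda$ and the noise law, and let $S=n^{\alpha+o(1)}$ with $0<\alpha<1$. In each case below, Condition 2 and (3.1) hold for small $\kappa$ and large $K$.

**(a) Least squares.** Let $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^p<\infty$ with $p>\max(2,p_c)$. Take $a=1$ and $t=V^{-1/p}$. Then $\mathbb E[\xi^21\{|\xi|>t\}]\le Ct^{2-p}=Ct^2V$ and $t^{d+2}=n^{p_c/p+o(1)}$. Here $\sigma^2=\operatorname{Var}\varepsilon$.

**(b) Adaptive Huber loss.** Let $\psi(x)=\max(-\tau,\min(x,\tau))$. Suppose $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^p<\infty$ with $p>\max(2,1+p_c/2)$. No symmetry is needed. One can then choose
$$\tau=n^b,\qquad\frac{1-\alpha}{2(p-1)}<b<\frac1{d+2}.$$
Take $a=1$ and $t=2\tau$. Condition 2(i) follows from $\mathbb P(|\varepsilon|>\tau-2)\le C\tau^{-p}$, and (ii) from $|\mathbb E\psi(\varepsilon)|\le C\tau^{1-p}$. Here $\sigma^2=\{1+O(n^{-c})\}\operatorname{Var}\varepsilon$.

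**(c) Huber loss with fixed $\tau$.** Let $\varepsilon$ be symmetric with a bounded density, and let $a=\mathbb P(|\varepsilon|\le\tau)>0$. Then $t$ is a constant, no moment is needed, and $\sigma^2$ is given by (1.1).

**(d) Absolute loss.** Let $\varepsilon$ have median zero and a density $\varphi$ that is positive and Lipschitz near zero. Then $a=2\varphi(0)$, $t$ is a constant, and $\sigma=1/\{2\varphi(0)\}$.

For example, under standard normal noise the familiar efficiencies carry over in the sense of Corollary 3.2(ii). They are $2/\pi$ for the absolute loss and about $95\%$ for the Huber loss with $\tau=1.345$.

### 3.3 The remainder is negligible

To read (3.2) as a statement about leading constants, we need a lower bound on $R$. This requires a target that leaves the network some spare capacity.

**Condition 3 (Interior target).** The design is uniform, $\Lambda$ is fixed, and $\mathcal F_n=\mathcal F(L,N,\Lambda)$ with $D=C(NL)^2\log(NL)$. Both $L$ and $N$ exceed a sufficiently large constant. Some network $f^\circ$ of depth $L$ and width $\lfloor N/2\rfloor$ is bounded by $1/2$, is $\Lambda/2$-Lipschitz, and satisfies $\|f^\circ-f_0\|^2\le V/\log^5n$.

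**Proposition 3.3.** *Assume Conditions 1 and 3 and $S\le n^{d/(d+2)}$. Then $R(\sigma/\sqrt n)\ge cV/\log^8n$ for all $\sigma\in[1/(2K),2K]$.*

When the assumptions of Theorem 3.1 also hold, it follows that for $\sigma\notin E_n$,
$$\frac{\mathbb E\|\hat f-f_0\|^2}{R(\sigma/\sqrt n)}=1+O(n^{-c}).\tag{3.3}$$

## 4 Lower Bound and Universality under Heavy-tailed Noise

### 4.1 Main results

Define the inflation factor
$$\Theta=(t^{d+2}/n)^{1/(d+1)}.$$

**Theorem 4.1 (Sharpness of the threshold).** *Assume Conditions 1–3. Suppose that $t^{d+2}\ge n^{1+\kappa}$ and that the tail level is attained, in the sense that $\mathbb P(|\xi|>t/K)\ge V/K$. With probability at least $1-C/\log n$, every minimizer satisfies*
$$\|\hat f-f_0\|^2\ge\frac{c\,\Theta V}{(\log n)^{5d+10}}.$$
*Moreover, the risk is at most $C\,\Theta V\log n$.*

Since $R\le CV$, the conclusion (3.2) now fails by a power of $n$. The lower bound of FGZ exhibits one approximate minimizer under a noise law that changes with $n$. For the Lipschitz class, Theorem 4.1 covers every minimizer and applies to fixed laws.

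Consider centered laws that satisfy, for some $\delta>0$ and some $c_\pm\ge0$ with $c_++c_->0$,
$$\mathbb P(\pm\varepsilon>u)=c_\pm u^{-p}+O(u^{-p-\delta}),\qquad u\to\infty.\tag{4.1}$$
Student and centered Pareto laws are examples.

**Theorem 4.2 (Tail class).** *Assume Conditions 1 and 3, with $S=n^{\alpha+o(1)}$. Let $\varepsilon$ and $\varepsilon'$ have fixed centered laws that satisfy (4.1) with the same $(p,c_+,c_-)$, where $2<p<p_c$. Let $r(\nu)$ and $r'(\nu)$ be the least squares risks under the noises $\nu\varepsilon$ and $\nu\varepsilon'$. Then, for some $\eta=n^{-c}$ and all $\nu\in[1/2,2]$,*
$$(1-\eta)\,r'\big((1-\eta)\nu\big)\le r(\nu)\le(1+\eta)\,r'\big((1+\eta)\nu\big),\tag{4.2}$$
*and*
$$r(\nu)=V\,n^{(p_c/p-1)/(d+1)+o(1)}.$$
*Outside a set of $\nu$ of measure at most $\eta^{1/3}$, we have $|r(\nu)/r'(\nu)-1|\le\eta^{1/3}$.*

The variances of $\varepsilon$ and $\varepsilon'$ may be entirely different.

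### 4.2 Insights from the analysis

The network has about $S$ degrees of freedom. One of them spent on the bulk of the noise lowers the empirical loss by about $1/n$. One spent on a Lipschitz cone of height $y$, placed at an error of size $t$, gains $ty/n$ and costs $y^{d+2}$. The best height is of order $(t/n)^{1/(d+1)}$, and the net gain is of order $\Theta/n$. So the network fits the bulk when $\Theta\ll1$ and the outliers when $\Theta\gg1$.

The difficulty is to prove Gaussian behavior all the way to this boundary. A replacement argument needs $t\,|f(X_i)-f_0(X_i)|\ll1$. The usual interpolation inequality gives only $\|f-f_0\|_\infty\lesssim V^{1/(d+2)}$ on the relevant ball, which would require $p>d+2$.

Lemma A.2 instead splits $f-f_0$ at a much smaller height, slightly above $n^{-1/(d+2)}$. The part above that height is constant on cells that contain many observations, so it hardly correlates with the noise. Only the small remainder enters the replacement argument.

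### 4.3 Hierarchical composition models: a comprehensive picture

Let $\mathcal H(d,l,\mathcal P)$ be the hierarchical composition model of Kohler and Langer (2021), as used by FGZ. Its members are $l$-fold compositions of Hölder functions whose pairs (smoothness, number of variables) lie in $\mathcal P$, with smoothness at least one. Let $\gamma$ be the smallest ratio of smoothness to number of variables.

**Proposition 4.3.** *Fix $f_0\in\mathcal H(d,l,\mathcal P)$ with $\|f_0\|_\infty\le1/4$, and let $\Lambda_0\ge1$ be a Lipschitz constant for it. Let the design be uniform and fix $\Lambda\ge6\Lambda_0$. If $L$ and $N$ exceed a large constant and $NL\asymp n^{1/(4\gamma+2)}\log^2n$, then Conditions 1 and 3 hold for small $\kappa$, with $\alpha=1/(2\gamma+1)$.*

For this size, $V$ equals the Gaussian minimax rate $n^{-2\gamma/(2\gamma+1)}$ up to logarithms, and $p_c=2\gamma(d+2)/(2\gamma+1)$. If $\gamma>1/d$, then $p_c>2$ and Proposition 3.3 applies. The table summarizes this case, with factors $n^{o(1)}$ omitted from the last column.

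| Loss | Noise | Risk is determined by | Order |
|---|---|---|---|
| Squared | $p>p_c$ moments | $\operatorname{Var}\varepsilon$ | $V$ |
| Squared | (4.1) with $2<p<p_c$ | $(p,c_+,c_-)$ | $Vn^{(p_c/p-1)/(d+1)}$ |
| Adaptive Huber, as in (b) | $p>1+p_c/2$ moments | $\operatorname{Var}\varepsilon$ | $V$ |
| Huber, fixed $\tau$ | as in (c) | formula (1.1) | $V$ |
| Absolute | as in (d) | $\varphi(0)$ | $V$ |

For an additive model with ten Lipschitz components, $p_c=8$. Under Student noise with nine degrees of freedom, least squares has its Gaussian risk in the sense of (3.3). With five degrees of freedom the risk is polynomially larger. Adding independent Gaussian noise of any fixed variance then leaves it unchanged, in the sense of (4.2).

## 5 Conclusion

Under the stated conditions, the noise affects the risk of a Lipschitz-constrained network through very few parameters. Above $\max(2,p_c)$ moments, only Huber's variance matters. For least squares with power tails of index between $2$ and $p_c$, only the tail matters.

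We have not treated the boundary $p=p_c$, noise that depends on $X$, or networks without a Lipschitz bound. We compare risks without evaluating $R$ in closed form. It would also be of interest to know whether the exceptional noise levels actually occur for networks.

## A Proofs for Section 3

### A.1 Preliminaries

Dividing $\rho$ by $a$ changes only constants, so we take $a=1$. Put $\mathcal D=\mathcal F_n-f_0$ and $\hat\Delta=\hat f-f_0$. Fix $\Delta^*\in\mathcal D$ with $\|\Delta^*\|^2\le V$, and set
$$\theta=n^{-\kappa/(4d+8)},\qquad\text{so that } S\ge\theta^{-12}.$$

Each $\Delta\in\mathcal D$ is bounded by $2$ and is $2\Lambda$-Lipschitz. Hence $|\Delta|\ge\|\Delta\|_\infty/2$ within distance $\|\Delta\|_\infty/(4\Lambda)$ of a maximum point of $|\Delta|$. This gives
$$\|\Delta\|_\infty^{d+2}\le C\Lambda^d\|\Delta\|^2.\tag{A.1}$$

We use three known results.

**(F1)** On any $2n$ points, every subset of $\mathcal D$ has an $n^{-3}$-net in the maximum norm that consists of at most $e^{CS}$ of its own members (Anthony and Bartlett, 1999, Theorem 12.2). The $L_2(P_X)$ covering number of $\mathcal D$ at radius $u\le1$ is at most $(C/u)^{CD}$ (Haussler, 1992).

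**(F2)** Let $\mathcal G$ be a class of $[0,b]$-valued functions, and let $\omega\in(0,1)$ and $v>0$. Suppose that its covering number at radius $c\omega v$, in the maximum norm on any $2n$ points, is at most $J$. The Pollard–Haussler inequality (Haussler, 1992) states that, with absolute constants,
$$\mathbb P\{\exists g\in\mathcal G:\ |P_ng-Pg|>\omega(v+P_ng+Pg)\}\le CJe^{-c\omega^2vn/b}.$$
Suppose $\mathcal G$ has $Cn^{-3}$-nets of size $e^{CS}$, and $b\ge1/n$. Apply the inequality with $\omega/3$ in place of $\omega$ and with $v=CbV/\omega^2$. With probability at least $1-1/n$,
$$|P_ng-Pg|\le\omega Pg+CbV/\omega\quad\text{for all }g\in\mathcal G.\tag{A.2}$$

**(F3)** Let $A,A'$ be Gaussian vectors in $\mathbb R^J$ with equal means. If $|\mathbb E(A_i-A_j)^2-\mathbb E(A_i'-A_j')^2|\le v$ for all $i,j$, then $|\mathbb E\max_jA_j-\mathbb E\max_jA'_j|\le\sqrt{v\log J}$ (Chatterjee, 2005b).

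For the white noise model, define
$$M=\sup_{\Delta,\Delta'\in\mathcal D\cup\{0\}}\frac{|W(\Delta-\Delta')|}{\|\Delta-\Delta'\|\vee n^{-1/2}}.$$
The normalized differences lie in the unit ball. By (F1), their entropy at radius $u$ is at most $CD\log(Cn/u)$. Dudley's bound and Gaussian concentration give
$$\mathbb EM^2\le CS,\qquad\mathbb P(M>C\sqrt S)\le1/n.\tag{A.3}$$
Comparing $\tilde f_s$ with $f_0+\Delta^*$ gives
$$\|\tilde f_s-f_0\|^2\le C(V+s^2M^2).\tag{A.4}$$
In particular, $R(s)\le CV$ for $s\le2K/\sqrt n$.

### A.2 Expansion of the loss

Let $q(e,u)=2\int_0^u\{\psi(e)-\psi(e-v)\}\,dv$. Then
$$2\{\hat{\mathcal L}(f_0+\Delta)-\hat{\mathcal L}(f_0)\}=Q(\Delta)-2\langle\xi,\Delta\rangle_n,$$
where
$$Q(\Delta)=\frac1n\sum_iq(\varepsilon_i,\Delta(X_i))-2\,\mathbb E\psi(\varepsilon)\,\langle1,\Delta\rangle_n .$$

**Lemma A.1.** *Assume Conditions 1 and 2. Fix $C_1\ge1$ and let $B=\{\Delta\in\mathcal D:\|\Delta\|^2\le C_1V\}$. The following hold with probability at least $1-C/n$.*

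*(a) For all $\Delta\in\mathcal D$,*
$$\|\Delta\|_n^2\le2\|\Delta\|^2+CV,\qquad c\|\Delta\|^2-CV\le Q(\Delta)\le C\|\Delta\|^2+CV.$$

*(b) For all $\Delta,\Delta'\in B\cup\{0\}$,*
$$\big|\|\Delta-\Delta'\|_n^2-\|\Delta-\Delta'\|^2\big|\le C\theta V,\qquad\big|Q(\Delta)-\|\Delta\|^2\big|\le C\theta V.$$

*Proof.* On $|u|\le2$, the map $u\mapsto q(e,u)$ is $C$-Lipschitz and $0\le q(e,u)\le C|u|$. Condition 2(i) gives
$$|\mathbb Eq(\varepsilon,u)-u^2|\le Cu^2(|u|+n^{-\kappa}).$$
The function $m(u)=\mathbb E\{\psi(\varepsilon+u)-\psi(\varepsilon)\}$ is nondecreasing, and $m(u)/u\ge1/2$ in a fixed neighborhood of zero. Hence $m(u)/u\ge c$ on $[-2,2]$, and $\mathbb Eq(\varepsilon,u)\asymp u^2$ there. The last term of $Q$ is at most $Cn^{-\kappa}(V+\|\Delta\|_n^2)$ in absolute value.

For (a), apply (A.2) with $\omega=1/2$ to the functions $\Delta^2$ and $q(\varepsilon,\Delta(X))$. For (b), (A.1) gives $\|\Delta\|_\infty\le C\theta^4$ on $B$. Apply (A.2) with $\omega=\theta$ and $b=C\theta^4$ to the functions $(\Delta-\Delta')^2$ and $q(\varepsilon,\Delta(X))$. ∎

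### A.3 Removing the large values

The next lemma holds for any centered i.i.d. variables $\xi_i$ that are independent of the design and satisfy $\mathbb E\xi^2\le C$ and $\mathbb E[\xi^21\{|\xi|>t\}]\le Ct^2V$. Write
$$\bar\xi=\xi1\{|\xi|\le t\}-\mathbb E[\xi1\{|\xi|\le t\}].$$

**Lemma A.2.** *Assume Condition 1. Let $h\in(0,1]$ and $\lambda\in(0,n]$ satisfy, for a large constant $C_0$,*
$$n(h/\Lambda)^d\min\{\lambda^2h^2,\ \lambda h/t,\ 1\}\ge C_0\log n.\tag{A.5}$$
*Each $\Delta\in\mathcal D$ can be assigned a nonrandom function $U_\Delta$ with $|U_\Delta|\le\min(|\Delta|,3h)$. There is a random variable $Z\ge n^{-4}\sum_i|\xi_i|$ with $\mathbb EZ\le CthV$ such that, with probability at least $1-C/n$, for all $\Delta\in\mathcal D$,*
$$|\langle\xi,\Delta\rangle_n-\langle\bar\xi,U_\Delta\rangle_n|\le3\lambda\|\Delta\|_n^2+Z,\tag{A.6}$$
$$|\langle\xi,\Delta\rangle_n|\le8\lambda\|\Delta\|_n^2+CV/\lambda+Z.\tag{A.7}$$
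*Let $g$ be an independent standard normal vector. On a set of designs of probability at least $1-1/n$,*
$$\mathbb E_g\sup_{\Delta:\|\Delta\|_n>0}\frac{|\langle g,\Delta-U_\Delta\rangle_n|}{\|\Delta\|_n^2}\le C\lambda.\tag{A.8}$$

*Proof.* **Step 1. Decomposition.** Partition $[0,1]^d$ into cubes $I$ of side $1/\lceil2\Lambda/h\rceil$. There are at most $(3\Lambda/h)^d\le n$ of them, and each $\Delta$ oscillates by at most $h$ on each cube. By (A.5) and Chernoff's bound, with probability at least $1-1/n$ every cube contains $n_I\ge cn(h/\Lambda)^d$ design points.

On each cube, let $\Pi_\Delta$ equal the value of $\Delta$ at the center if this value has modulus at least $2h$, and zero otherwise. Put $U_\Delta=\Delta-\Pi_\Delta$. Where $\Pi_\Delta\ne0$, we have $|U_\Delta|\le h\le|\Delta|$ and $|\Pi_\Delta|\le2|\Delta|$. Elsewhere $U_\Delta=\Delta$ and $|\Delta|\le3h$.

For $z\in\mathbb R^n$, let $A(z)$ be the largest modulus of an average of $z$ over a cube. Since $|\Pi_\Delta|\le\Pi_\Delta^2/(2h)\le2\Delta^2/h$,
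$$|\langle z,\Pi_\Delta\rangle_n|\le2h^{-1}A(z)\|\Delta\|_n^2.\tag{A.9}$$
By (A.5), $\mathbb E_gA(g)\le C(\log n/\min_In_I)^{1/2}\le C\lambda h$. This proves (A.8).

**Step 2. Proof of (A.6).** We have $|\bar\xi|\le2t$. Bernstein's inequality and (A.5) give $A(\bar\xi)\le\lambda h$ with probability at least $1-C/n$. On this event, (A.9) gives $|\langle\bar\xi,\Pi_\Delta\rangle_n|\le2\lambda\|\Delta\|_n^2$.

The remainder $\zeta=\xi-\bar\xi$ is centered, with $\mathbb E\zeta^2\le Ct^2V$ and $\mathbb E|\zeta|\le CtV$. Using $xy\le\lambda x^2/4+y^2/\lambda$ on each cube,
$$|\langle\zeta,\Delta\rangle_n|\le\lambda\|\Delta\|_n^2+Z_1,$$
where
$$Z_1=\frac1{\lambda n}\sum_{I:\,n_I>0}\frac1{n_I}\Big(\sum_{X_i\in I}\zeta_i\Big)^2+\frac{3h}n\sum_i|\zeta_i|.$$
By (A.5),
$$\mathbb EZ_1\le\frac{C(\Lambda/h)^dt^2V}{\lambda n}+CthV\le CthV.$$
This proves (A.6) for any $Z\ge Z_1$.

**Step 3. Proof of (A.7).** Given the design, take a net $\{\Delta_j\}$ as in (F1). By Bernstein's inequality and a union bound, with probability at least $1-1/n$, for all $j$,
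$$|\langle\bar\xi,U_{\Delta_j}\rangle_n|\le C\sqrt V\|\Delta_j\|_n+CthV\le\lambda\|\Delta_j\|_n^2+CV/\lambda+CthV.$$
Combine this with (A.6). For a general $\Delta$ with representative $\Delta_j$, use $\|\Delta_j\|_n^2\le2\|\Delta\|_n^2+2n^{-6}$. We obtain (A.7) with
$$Z=Z_1+CthV+n^{-4}\sum_i|\xi_i|.$$
The net errors are absorbed because (A.5) forces $h\ge1/n$, so that $thV\ge n^{-2}$. ∎

Comparing a minimizer with $f_0+\Delta^*$ gives
$$Q(\hat\Delta)\le Q(\Delta^*)+2|\langle\xi,\hat\Delta\rangle_n|+2|\langle\xi,\Delta^*\rangle_n|+CV.$$
Suppose (A.5) holds with $\lambda$ a sufficiently small constant. Lemma A.1(a) and (A.7) then show that, with probability at least $1-C/n$, every minimizer satisfies
$$\|\hat\Delta\|^2\le C(V+Z).\tag{A.10}$$

### A.4 Gaussian replacement

**Lemma A.3.** *Let $u^1,\dots,u^J\in\mathbb R^n$ satisfy $|u^j_i|\le3h$ and $\sum_i(u_i^j)^2\le CS$, where $\log J\le CS$ and $th\le1$. For real numbers $H_j$, put $\Psi(z)=\max_j(z\cdot u^j-H_j)$. With $\bar\sigma^2=\mathbb E\bar\xi^2$,*
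$$|\mathbb E\Psi(\bar\xi)-\mathbb E\Psi(\bar\sigma g)|\le C(th)^{1/3}S,\qquad\operatorname{Var}\Psi(\bar\xi)\le CS.$$

*Proof.* Let $\beta=(th)^{-1/3}$ and
$$\Phi(z)=\beta^{-1}\log\sum_je^{\beta(z\cdot u^j-H_j)}.$$
Then $0\le\Phi-\Psi\le CS/\beta$. Let $\pi_z$ be the probability on the indices $j$ that is proportional to the summands. We have
$$\partial_i^2\Phi(z)=\beta\operatorname{Var}_{\pi_z}(u_i^j)\ge0,\qquad\sum_i\partial_i^2\Phi(z)\le C\beta S.$$

Moving $z_i$ by at most $2t$ multiplies each weight $\pi_z(j)$ by a factor between $e^{-12\beta th}$ and $e^{12\beta th}$. A variance is a minimum of weighted sums of squares, so the same holds for $\partial_i^2\Phi$. As $\beta th\le1$, this factor is $1+O(\beta th)$.

Let $z=\sqrt w\,\bar\xi+\sqrt{1-w}\,\bar\sigma g$ for $w\in(0,1)$. Let $z^{i,v}$ be the same vector with $\bar\xi_i$ replaced by $v\bar\xi_i$. Gaussian integration by parts and the identity $\mathbb E[\bar\xi_i\partial_i\Phi(z^{i,0})]=0$ give
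$$\frac d{dw}\mathbb E\Phi(z)=\frac12\sum_i\mathbb E\Big[\bar\xi_i^2\int_0^1\partial_i^2\Phi(z^{i,v})\,dv-\bar\sigma^2\partial_i^2\Phi(z)\Big].$$
Since $z^{i,0}$ is independent of $\bar\xi_i$, both terms in the $i$-th bracket have expectation $\{1+O(\beta th)\}\bar\sigma^2\,\mathbb E\partial_i^2\Phi(z^{i,0})$. Their difference is therefore at most $C\beta th\,\mathbb E\partial_i^2\Phi(z)$ in modulus. Summing over $i$ bounds the derivative by $C\beta^2thS=C(th)^{1/3}S$. This proves the first claim.

The Efron–Stein inequality, applied at the maximizing index, gives
$$\operatorname{Var}\Psi(\bar\xi)\le\mathbb E\max_j\sum_i(\bar\xi_i^2+\bar\sigma^2)(u_i^j)^2 .$$
For fixed $j$, the variables $y_i=\bar\xi_i^2(u_i^j)^2/36$ are independent and lie in $[0,1]$. Thus $\mathbb Ee^{\sum_iy_i}\le e^{2\sum_i\mathbb Ey_i}\le e^{CS}$. The expected maximum is then at most $C(S+\log J)$. ∎

### A.5 Proof of Theorem 3.1

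Set $h=\theta^2/t$ and $s=\sigma/\sqrt n$. By (3.1), $nh^{d+2}/\Lambda^d\ge n^{\kappa/2}$. Hence (A.5) holds for every $\lambda\in[\theta,1]$. The corresponding $Z$ has mean at most $C\theta^2V$, so $Z\le\theta V$ with probability at least $1-C\theta$.

**Step 1. Localization.** By (A.10), (A.3) and (A.4), we can choose $C_1$ in Lemma A.1 so that two things hold. With probability at least $1-C\theta$, all minimizers have $\hat\Delta\in B$. For each $w\in[1/2,2]$, we have $\tilde f_{s/w}-f_0\in B$ with probability at least $1-1/n$. Define
$$G(w)=\max_{\Delta\in B}\{2\langle\xi,\Delta\rangle_n-w\|\Delta\|^2\},\qquad\Gamma(w)=\mathbb E\max_{\Delta\in B}\{2sW(\Delta)-w\|\Delta\|^2\}.$$
We claim that for each $w\in[1/2,2]$,
$$\mathbb P\{|G(w)-\Gamma(w)|>C\sqrt\theta\,V\}\le C\theta.\tag{A.11}$$

**Step 2. From the effective noise to Gaussian errors.** Take $\lambda=\theta$. Condition on a design for which (A.8) and the first bound of Lemma A.1(b) hold. Such designs have probability at least $1-C/n$.

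Let $\{\Delta_j\}$ be a net of $B$ as in (F1), and write $U_j=U_{\Delta_j}$. If $\Delta_j$ represents $\Delta\in B$, then Lemma A.1(b) gives
$$\big|\|\Delta\|^2-\|\Delta_j\|^2\big|\le C\theta V,\qquad\|\Delta-\Delta_j\|^2\le C\theta V.\tag{A.12}$$
By (A.6), outside an event of total probability $C\theta$,
$$G(w)=\max_j\{2\langle\bar\xi,U_j\rangle_n-w\|\Delta_j\|^2\}+O(\theta V).$$

Apply Lemma A.3 with $u^j_i=U_j(X_i)$ and $H_j=nw\|\Delta_j\|^2/2$, noting that $n\|U_j\|_n^2\le CS$. By Chebyshev's inequality, the last maximum is within $\theta V$ of its conditional mean, except with probability $C/(\theta^2S)\le C\theta$. That mean is within $C\theta^{2/3}V$ of
$$\mathbb E_g\max_j\{2\bar\sigma\langle g,U_j\rangle_n-w\|\Delta_j\|^2\}.$$
By (A.8), replacing $U_j$ by $\Delta_j$ here costs at most $C\theta V$.

**Step 3. From Gaussian errors to white noise.** Condition 2(iii) gives $|\bar\sigma^2-\sigma^2|\le Cn^{-\kappa}$. Together with Lemma A.1(b), this shows that the increment variances of $2\bar\sigma\langle g,\Delta_j\rangle_n$ and of $2sW(\Delta_j)$ differ by at most $C\theta V/n$. By (F3), replacing the first family by the second changes the expected maximum by at most
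$$C(\theta VS/n)^{1/2}=C\sqrt\theta\,V.$$
By (A.12) and (A.3), enlarging the index set from the net to $B$ costs at most
$$Cs\,\mathbb EM\sqrt{\theta V}+C\theta V\le C\sqrt\theta\,V.$$
This proves (A.11).

**Step 4. From optimal values to minimizers.** By Lemma A.1(b), every minimizer attains $G(1)$ up to $C\theta V$. Therefore
$$G(w)\ge G(1)+(1-w)\|\hat\Delta\|^2-C\theta V.$$
In the white noise model, insert the maximizer for the weight $w$ into the objective for the weight $1$, and take expectations. That maximizer equals $\tilde f_{s/w}-f_0$ except with probability $1/n$. Hence
$$\Gamma(1)\ge\Gamma(w)-(1-w)R(s/w)-C/n .$$
Add the two inequalities and use (A.11). With probability at least $1-C\theta$, every minimizer satisfies
$$(1-w)\{\|\hat\Delta\|^2-R(s/w)\}\le C\sqrt\theta\,V.$$
Take $w=1/(1\pm\eta)$ and note that $\theta=\eta^5$. This gives (3.2) with the smaller remainder $C\eta^{3/2}V$.

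By (A.10) and the bound $R\le CV$, the exceptional event changes the expectations by at most $C(\theta V+\mathbb EZ+1/n)\le C\theta V$. The bounds on the risk follow. ∎

### A.6 Proof of Corollary 3.2

Let $J(\sigma)=R((1+\eta)\sigma/\sqrt n)-R((1-\eta)\sigma/\sqrt n)\ge0$. A change of variables gives
$$\int_{1/K}^KJ(\sigma)\frac{d\sigma}\sigma\le R\Big(\frac{2K}{\sqrt n}\Big)\log\frac{1+\eta}{1-\eta}\le C\eta V.$$
Part (i) follows with $E_n=\{\sigma\in[1/K,K]:J(\sigma)>\sqrt\eta\,V\}$.

In part (ii), the upper noise level in (3.2) for the first estimator lies below the lower noise level for the second. The claim follows because $R$ is nondecreasing. ∎

### A.7 Proof of Proposition 3.3

We use the cones of Lemma B.1 below. In each of its $k$ cubes, place a cone $\phi_I$ at the rounded center, with radius $\ell/8$ and height $y=c_1\sqrt{k/n}$. Its slope is
$$8c_1k^{1/2+1/d}n^{-1/2}\le8c_1\le\Lambda/2$$
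for small $c_1$, since $k\le n^{d/(d+2)}$. All the cones have the same norm $v\asymp c_1n^{-1/2}$.

Let $s=\sigma/\sqrt n$ and
$$\Delta=f^\circ-f_0+\sum_I1\{W(\phi_I)>0\}\phi_I\in\mathcal D.$$
For small $c_1$,
$$\mathbb E\{2sW(\Delta)-\|\Delta\|^2\}\ge k\Big(\frac{2sv}{\sqrt{2\pi}}-v^2\Big)-\frac{2V}{\log^5n}\ge\frac{cV}{\log^4n}.$$
By the optimality of $\tilde f_s$, the Cauchy–Schwarz inequality and (A.3), the left side is at most
$$2s\,\mathbb EW(\tilde f_s-f_0)\le C\sqrt V\{R(s)+1/n\}^{1/2}.$$
Since $1/n\le n^{-\kappa}V$, the claim follows. ∎

## B Proofs of Neural Network Approximation

We use three known constructions.

**(N1)** (FGZ, Section 4.3.) Given integers $N_0,L_0\ge1$, partition $[0,1]^d$ into cubes of side $\ell=(\lfloor N_0^{1/d}\rfloor\lfloor L_0^{1/d}\rfloor)^{-2}$. Assign to each cube a number in $[0,1]$ with $m$ binary digits. Some network takes these values exactly at all points whose distance from the cube boundaries exceeds $\ell/8$. It can be chosen with depth $CL_0m$ and width $CN_0$, or with depth $CL_0$ and width $CN_0m$.

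**(N2)** (FGZ, Section 3.3.) Let $f_0\in\mathcal H(d,l,\mathcal P)$ and $N_0,L_0\ge3$. Some network of depth $CL_0\log L_0$ and width $CN_0\log N_0$ has uniform error at most $C(N_0L_0)^{-2\gamma}$.

**(N3)** On an interval of length $m^j$, the wave $T(u)=\operatorname{dist}(u,\mathbb Z)$ is computed by a network of width $Cm$ and depth $Cj$. This follows by composing tooth functions, as in Telgarsky (2016).

### B.1 Networks of cones

**Lemma B.1.** *Under Conditions 1 and 3, there is a partition of $[0,1]^d$ into $k=\ell^{-d}$ cubes, with $cS/\log^4n\le k\le S$, that has the following property. For each cube $I$, choose $b_I\in\{0,1\}$ and a point $x_I$ in the concentric cube of side $\ell/2$, whose coordinates have $\lceil3\log_2n\rceil$ binary digits. Let $0<\Lambda'\le\Lambda/2$ and $0<y\le\min(1/2,\Lambda'\ell/8)$. Put*
$$\phi(x)=\sum_Ib_I\,(y-\Lambda'\|x-x_I\|_\infty)_+ .$$
*Then $f^\circ\pm\phi\in\mathcal F_n$.*

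*Proof.* Use (N1) to compute $b_I$ and the coordinates of $x_I$ by networks $\mathsf b(x)$ and $\mathsf x(x)$. By (N3), the distance to the cube boundaries, $\mathsf d(x)=\ell\min_jT(x_j/\ell)$, needs only width $CN_0$ and depth $CL_0$. We claim that
$$\phi(x)=\Big[\min\big\{y\,\mathsf b(x)-\Lambda'\|x-\mathsf x(x)\|_\infty,\ \Lambda'(\mathsf d(x)-\ell/8)\big\}\Big]_+ .$$
Both sides vanish when $\mathsf d(x)\le\ell/8$. At any other point of $I$, the networks $\mathsf b$ and $\mathsf x$ are exact. There the second entry is at least $\Lambda'(\ell/8-\|x-x_I\|_\infty)$, so the first entry is the minimum. This proves the claim.

Since $NL\ge n^{\kappa/3}$, the factor $\log n$ in (N1) can be charged to the larger of $N$ and $L$. We can thus fit $\phi$ into depth $L$ and width $\lfloor N/2\rfloor$ with $N_0L_0\asymp NL/\log n$. Then $k\asymp(N_0L_0)^2\asymp S/\log^4n$.

The cones have disjoint supports, so $\phi$ is $\Lambda/2$-Lipschitz and bounded by $1/2$. Run this network in parallel with $f^\circ$. ∎

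### B.2 Proof of Proposition 4.3

Let $C_2$ be a large constant. By (N2), a network $g$ of depth at most $L/C_2$ and width at most $N/C_2$ satisfies
$$\|g-f_0\|_\infty\le e:=C\{NL/\log^2(NL)\}^{-2\gamma}.$$
Extend $g$ and $f_0$ to $\mathbb R^d$ by projecting onto the cube. With $\ell=e/\Lambda_0$, define the McShane-type envelope
$$f^\circ(x)=\min_{z\in\ell\mathbb Z^d}\{g(z)+3\Lambda_0\|x-z\|_\infty\}.$$
It is $3\Lambda_0$-Lipschitz, and $f_0-e\le f^\circ\le f_0+3e$. For every $z\in\mathbb R^d$ and every $u>2\ell$ with $\|x-z\|_\infty\le u$,
$$g(z)+3\Lambda_0u\ge f_0(x)-e+2\Lambda_0u>f^\circ(x).\tag{B.1}$$

Split $\ell\mathbb Z^d$ into the $8^d$ cosets $o+8\ell\mathbb Z^d$. Let $\mathsf d_o(x)$ be the distance from $x$ to the coset. Define, coordinatewise,
$$\pi_o(x)=x-8\ell\Big\{\frac14-T\Big(\frac{x-o}{8\ell}-\frac14\Big)\Big\}.$$
We always have $\|x-\pi_o(x)\|_\infty\le\mathsf d_o(x)$. When $\mathsf d_o(x)\le2\ell$, the point $\pi_o(x)$ is the nearest point of the coset. By (B.1),
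$$f^\circ(x)=\min_o\{g(\pi_o(x))+3\Lambda_0\mathsf d_o(x)\}.$$

The waves in this formula have $O((NL)^{2\gamma})$ teeth. By (N3), they need width $N/C_2$ and depth $O(\log L)$. For large $C_2$, and $L,N$ above a large constant, $f^\circ$ therefore has depth at most $L$ and width at most $\lfloor N/2\rfloor$. The choice of $NL$ gives $9e^2\le CV/\log^6n$. Conditions 1 and 3 follow. ∎

## C Proofs for Section 4

We first specialize Lemma A.2. Suppose that $\Lambda$ is fixed, $t^2V\le C$ and $\Theta\ge1$. For $\lambda\in[1/\Theta,t]$, take
$$h=\Big(\frac{C_3t\log n}{n\lambda}\Big)^{1/(d+1)}$$
with $C_3$ large. Since $\Theta\le t$, we have $h^{d+1}\le C\log n/S<1$. Moreover,
$$nh^d\cdot\lambda h/t=C_3\log n,\qquad\lambda th\ge1,\qquad\lambda h/t\le1.$$
So (A.5) holds, and $V/\lambda\le thV$. After enlarging $Z$, (A.7) shows that with probability at least $1-C/n$,
$$|\langle\xi,\Delta\rangle_n|\le8\lambda\|\Delta\|_n^2+Z\ \text{ for all }\Delta\in\mathcal D,\qquad\mathbb EZ\le C\Theta V\Big(\frac{\log n}\lambda\Big)^{1/(d+1)}.\tag{C.1}$$

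### C.1 Proof of Theorem 4.1

Chebyshev's inequality and the assumption $\mathbb P(|\xi|>t/K)\ge V/K$ give $t^2V\le C$. Also $\Theta\ge n^{\kappa/(d+1)}$. The upper bound follows from (A.10) and (C.1) with a constant $\lambda$.

**Step 1. A network with a large gain.** This step adapts the outlier-fitting idea of FGZ to Lipschitz cones. Assume that $\varpi:=\mathbb P(\xi>t/K)\ge V/(2K)$. If the left tail is the heavy one, use $-\phi$ instead.

In Lemma B.1, take $\Lambda'=\Lambda/2$ and $y=c_1(t/n)^{1/(d+1)}$, with $c_1$ a small constant. Then
$$ty=c_1\Theta,\qquad ny^{d+2}=c_1^{d+1}ty,\qquad ky^d\le Ct^2V/\Theta\to0.$$
In particular, $y$ is admissible.

Condition on the cube to which each observation belongs. With probability at least $1-1/n$, each cube contains between $n/(2k)$ and $2n/k$ observations. Fix a cube with $m$ observations. For an observation $i$ in it, let $A_i$ be the event that $\xi_i>t/K$, that $X_i$ lies in the concentric cube of side $\ell/4$, and that
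$$T_i:=\sum_{j\ne i}\xi_j(y-\Lambda'\|X_j-X_i\|_\infty)_+\ge-\frac{ty}{2K}.$$
The sum runs over the observations in the same cube.

Given $(X_i,\xi_i)$, the variable $T_i$ is centered, with variance at most $Cny^{d+2}\le Cty$. Since $ty\to\infty$, Chebyshev's inequality gives $\mathbb P(A_i)\ge c\varpi$. Also $\mathbb P(A_i\cap A_j)\le\varpi^2$ for $i\ne j$, and $m\varpi\ge1/(4K)$. The second moment method yields
$$\mathbb P\Big(\bigcup_iA_i\Big)\ge\frac{(cm\varpi)^2}{m\varpi+(m\varpi)^2}\ge c.$$

The cubes are conditionally independent. With probability at least $1-C/n$, some $A_i$ therefore occurs in each of $k'\ge ck$ cubes. Put one cone at such an $X_i$ in each of these cubes. Their sum $\phi$ satisfies
$$\langle\xi,\phi\rangle_n\ge\frac{k'ty}{2Kn},\qquad\|\phi\|^2\le Ck'y^{d+2}=Cc_1^{d+1}\frac{k'ty}n.$$

Round the centers as Lemma B.1 requires. This leaves $\|\phi\|$ unchanged, and changes $\langle\xi,\phi\rangle_n$ by at most $Cn^{-4}\sum_i|\xi_i|$. With probability at least $1-C/S$, both this change and $|\langle\xi,f^\circ-f_0\rangle_n|$ are at most $V$. By Lemma A.1(a), for small $c_1$ the function $\Delta=f^\circ+\phi-f_0\in\mathcal D$ satisfies
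$$2\langle\xi,\Delta\rangle_n-Q(\Delta)\ge\frac{ck\Theta}n-CV\ge\frac{c\,\Theta V}{\log^4n}.$$

**Step 2. A large gain forces a large error.** Every minimizer has at least this gain, up to $CV$. Since $Q\ge-CV$,
$$\langle\xi,\hat\Delta\rangle_n\ge c\,\Theta V/\log^4n.$$
Apply (C.1) with $\lambda=(\log n)^{5d+6}$, so that $\mathbb EZ\le C\Theta V/\log^5n$. By Markov's inequality, with probability at least $1-C/\log n$, every minimizer satisfies
$$\|\hat\Delta\|_n^2\ge c\,\Theta V/(\log n)^{5d+10}.$$
Lemma A.1(a) transfers this bound to $\|\hat\Delta\|^2$, because $\Theta$ grows polynomially. ∎

### C.2 Proof of Theorem 4.2

**Step 1. Orders.** Let $t=V^{-1/p}$, so that $\Theta=n^{(p_c/p-1)/(d+1)+o(1)}$. For small $\kappa$ and large $K$, Theorem 4.1 applies to $\nu\varepsilon$ and $\nu\varepsilon'$, uniformly in $\nu\in[1/4,4]$. Thus
$$c\,\Theta V(\log n)^{-5d-10}\le r(\nu),\,r'(\nu)\le C\,\Theta V\log n.\tag{C.2}$$

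**Step 2. Coupling.** Decrease $\delta$ so that $\delta<1$ and $p+\delta<p_c$. Generate $\varepsilon$ and $\varepsilon'$ from one uniform variable through their quantile functions, and use the same design for both samples.

If $c_+>0$, both quantile functions at $1-v$ equal $(c_+/v)^{1/p}+O(v^{-(1-\delta)/p})$ as $v\to0$. If $c_+=0$, both are $O(v^{-1/(p+\delta)})$. The left tails are treated in the same way. Since $(1-\delta)/p\le1/(p+\delta)$, the centered variable $\chi=\varepsilon-\varepsilon'$ satisfies
$$\mathbb P(|\chi|>u)\le Cu^{-p-\delta}.$$

Hence (C.1) applies to $\chi$, with tail level $t'=V^{-1/(p+\delta)}$ and the corresponding factor $\Theta'$. For some $c_2>0$, we have $n^{c_2}\le\Theta'\le n^{-c_2}\Theta$. Take $\lambda=n^{-c_2}$. With probability at least $1-C/n$,
$$|\langle\chi,\Delta\rangle_n|\le8n^{-c_2}\|\Delta\|_n^2+Z\ \text{ for all }\Delta\in\mathcal D,\qquad\mathbb EZ\le Cn^{-c_2/2}\,\Theta V\log n.\tag{C.3}$$

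**Step 3. Comparison.** Let $w\in[1/2,2]$. Let $\hat\Delta$ and $\hat\Delta'$ be the errors of the minimizers under the noises $\nu\varepsilon$ and $(\nu/w)\varepsilon'$. Up to $CV$, they maximize, respectively,
$$2\nu\langle\varepsilon,\Delta\rangle_n-\|\Delta\|_n^2\qquad\text{and}\qquad2\nu\langle\varepsilon',\Delta\rangle_n-w\|\Delta\|_n^2.$$
Adding the two optimality inequalities gives
$$(1-w)(\|\hat\Delta\|_n^2-\|\hat\Delta'\|_n^2)\le2\nu\langle\chi,\hat\Delta-\hat\Delta'\rangle_n+CV.$$

By (A.2) with $\omega=\Theta^{-1/2}$, with probability at least $1-1/n$,
$$\big|\|\Delta\|_n^2-\|\Delta\|^2\big|\le C\Theta^{-1/2}(\|\Delta\|^2+\Theta V)\quad\text{for all }\Delta\in\mathcal D.$$
Combine these two bounds with (C.3), take expectations, and use (C.2). All norms are bounded by $2$, so the exceptional events contribute $O(1/n)$. We obtain
$$(1-w)\{r(\nu)-r'(\nu/w)\}\le Cn^{-c_2/2}\,\Theta V\log n.$$

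Take $\eta=n^{-c_2/5}$ and $w=1/(1\pm\eta)$. By the lower bound in (C.2), the right side divided by $|1-w|$ is at most $\eta\,r'(\nu/w)$. This proves (4.2).

**Step 4. Most noise levels.** The bounds (4.2) also hold with $r'(\nu)$ in the middle, as one sees by taking $\varepsilon=\varepsilon'$. Therefore
$$|r(\nu)-r'(\nu)|\le(1+\eta)r'((1+\eta)\nu)-(1-\eta)r'((1-\eta)\nu).$$
By a change of variables and (C.2), the integral of the right side against $d\nu/\nu$ over $[1/2,2]$ is at most $C\eta\,\Theta V\log n$. Markov's inequality and the lower bound in (C.2) give the last claim. ∎
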